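\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Support Bound for Optimal I.I.D. Inputs
to Molecular Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular receiver with $N$ identical two-state ligand receptors is
considered. The receptors move independently given a common, bounded
input concentration, and the binding probability is a continuous,
strictly increasing function of that concentration. Tahmasbi and Fekri
showed that the i.i.d.\ capacity of this Markov channel is achieved by
an input taking at most $(N+4)/2$ values. We give a short proof, in
which one supporting hyperplane and two applications of Rolle's theorem
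yield discreteness and the bound together. No Carath\'eodory reduction,
Lagrange multiplier rule or derivative of the information rate is used.
The proof includes the existence of an optimal i.i.d.\ input, and it
shows that every such input is discrete and obeys the bound.
\end{abstract}

\section{Introduction}
A cell reads a chemical signal through receptors that bind and release
molecules at random. When messages are carried by the concentration of
these molecules, this randomness limits the rate of communication. The
concentration ranges over an interval, so finding the best input is at
first an infinite-dimensional problem. A bound on the number of
concentration levels in an optimal input makes it finite-dimensional.

Several models of the receiver have been analyzed. In \cite{ESF}, the
capacity of a memoryless model is studied. In \cite{ET}, a single
receptor is treated as a two-state Markov channel, and its capacity is
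shown to be achieved by an i.i.d.\ input on the two extreme
concentrations. In \cite{TE}, several receptors with a binary input are
considered in the limit of short time steps.

The result that concerns us is due to Tahmasbi and Fekri
\cite[Theorems 1 and 3]{TF}: for $N$ receptors and an interval of
concentrations, the i.i.d.\ capacity is achieved by a distribution with
at most $(N+4)/2$ mass points. They observe that the information rate
depends on only $N+1$ expectations, and then proceed in three stages. A
Carath\'eodory-type lemma gives an optimal input with at most $N+2$ mass
points. Lagrange multipliers are applied to the locations and weights of
these points. Finally, the roots of the resulting equations are counted,
using the concavity of all even-order derivatives of the binary entropy.

The closest later work is on the memoryless binomial channel with $N$
trials, for which the same bound is proved in \cite[Theorem 2]{ZFBD};
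see also \cite[Theorem 6]{FBZBD}. That proof starts from the
Karush--Kuhn--Tucker conditions of a memoryless channel. These do not
apply directly to the receiver, whose state distribution changes with
the input distribution.

In this paper, the optimality conditions are replaced by one
observation. The $N+1$ expectations range over a compact convex set, and
the rate is strictly decreasing in one of them. An optimal input
therefore corresponds to a boundary point, and a supporting hyperplane
confines it to the zeros of a nonnegative function. A second derivative
suffices to count these zeros.

The ingredients have earlier sources. The reduction to $N+1$
expectations and the counting of interior zeros twice come from
\cite{TF}. Supporting hyperplanes are the classical tool for boundary
points of moment spaces \cite{KSh,KSt}, and convexity arguments of a
similar kind bound input alphabets in \cite{Wit}. Multiplying a second
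derivative by $t(1-t)$ to obtain a polynomial is the device of
\cite{ZFBD}. Our contribution is the short proof that results from
combining them. We treat only the i.i.d.\ capacity; the separate
statement on Markov inputs in \cite[Theorem 4]{TF} is not discussed.

Section~\ref{sec:notations} fixes notation and recalls two standard
facts, Section~\ref{sec:model} defines the channel, and
Section~\ref{sec:results} proves the theorem. The count of zeros is in
the Appendix.

\section{Notations and Preliminaries}\label{sec:notations}
We write $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_0,\dots,Y_n)$, and use
$X^\infty$, $Y^\infty$ for the full sequences. On a finite set,
distributions are row vectors and functions are column vectors.
Entropies are in bits. The binary entropy
$H_2(t)=-t\log_2t-(1-t)\log_2(1-t)$ is continuous on $[0,1]$ and
satisfies
\begin{equation}\label{eq:H2}
t(1-t)H_2''(t)=-1/\ln 2,\qquad 0<t<1.
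\end{equation}

The first fact is the supporting hyperplane theorem
\cite[Sec.~2.5.2]{BV}. If $S\subset\mathbb{R}^d$ is convex and
$v^*\in S$ is not an interior point of $S$, then some nonzero
$\lambda\in\mathbb{R}^d$ satisfies
\begin{equation}\label{eq:support}
\lambda\cdot(w-v^*)\ge0\quad\text{for all }w\in S.
\end{equation}

The second is Doeblin's bound. Let $T$ be a finite stochastic matrix
with a state $o$ such that $T(y,o)\ge\delta>0$ for all $y$. Then $T$ has
a unique stationary distribution $\pi$, we have $\pi(o)\ge\delta$, and
for every distribution $\nu$,
\begin{equation}\label{eq:doeblin}
\|\nu T^i-\pi\|_1\le2(1-\delta)^i,\qquad i\ge0.
\end{equation}
Indeed, subtracting $\delta$ from each entry of column $o$ leaves a
nonnegative matrix with row sums $1-\delta$, and does not change the
action on a difference of two distributions. So $\nu\mapsto\nu T$ is a
contraction in $\ell^1$ with factor $1-\delta$.

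\section{Stochastic Model of the Channel}\label{sec:model}
We use the model of \cite{TF}, with $N\ge1$ receptors.

\subsubsection{Input}
At epoch $i\ge1$ the receiver is exposed to a concentration
$X_i\in[0,M]$, where $M>0$. The $X_i$ are i.i.d., and their law $P$ may
be any Borel probability measure on $[0,M]$.

\subsubsection{Output}
Each receptor is bound ($B$) or unbound ($U$), and
$Y_i\in\{B,U\}^N$ lists their states at epoch $i$. The initial state
$Y_0$ is independent of $X^\infty$ and has an arbitrary law $\nu$.

\subsubsection{Channel State Transition}
Fix $\beta\in(0,1)$ and a continuous, strictly increasing function
$\alpha:[0,M]\to[0,1)$. Put $a=\alpha(0)$ and $b=\alpha(M)$. The
assumption $a>0$ of \cite{TF} is not needed, so the binding curve
$\alpha(x)=k_+x/(k_-+k_+x)$ with $k_\pm>0$ is included.

Given $X^\infty$ and $Y^{i-1}$, the receptors move independently at
epoch $i$. An unbound receptor binds with probability $\alpha(X_i)$, and
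a bound one unbinds with probability $\beta$. Let $W_t$ be the resulting
transition matrix on $\{B,U\}^N$ when $\alpha(X_i)=t$. Each entry of
$W_t$ is a product of $N$ factors from $\{t,1-t,\beta,1-\beta\}$, and
hence a polynomial in $t$ of degree at most $N$.

\begin{definition}
Let $\gamma(t)=(t,t^2,\dots,t^N,H_2(t))$. For $X$ with law $P$, put
\[
v(P)=\mathbb{E}[\gamma(\alpha(X))]=(m,h)\in\mathbb{R}^N\times\mathbb{R},
\]
and let $S$ be the set of all vectors $v(P)$.
\end{definition}

The probability measures on $[0,M]$ form a convex, weakly compact set,
on which $v$ is affine and continuous. Hence $S$ is convex and compact.
Point masses show that $\gamma(t)\in S$ for all $t\in[a,b]$.

\subsubsection{Capacity}
The quantity of interest is the following.

\begin{definition}\label{def:cap}
The i.i.d.\ capacity is
\[
C_{iid}=\lim_{n\to\infty}\max_P\frac1nI(X^n;Y^n).
\]
A law $P$ \emph{achieves} it if $\frac1nI(X^n;Y^n)\to C_{iid}$ under $P$.
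\end{definition}

\section{Results}\label{sec:results}
We first express the information rate as a function on $S$. The
computation is that of \cite{TF}, with an error bound that is uniform in
$P$.

\begin{proposition}\label{prop:rate}
Let $\delta=\min(1-b,\beta)^N$. There is a continuous function
$R:S\to\mathbb{R}$, strictly decreasing in $h$ for each fixed $m$, such
that for all $n$, $P$ and $\nu$,
\begin{equation}\label{eq:uniform}
\Bigl|\frac1nI(X^n;Y^n)-R(v(P))\Bigr|\le\frac{2N}{\delta n}.
\end{equation}
\end{proposition}

\begin{proof}
Since $X_i$ is independent of $Y^{i-1}$, the output is a Markov chain
with matrix $T=\mathbb{E}[W_{\alpha(X_1)}]$, which is an affine function
of $m$. From a state $y$ with $u(y)$ unbound receptors, the mutual
information between the next input and the next state is
\[
g(y)=H(T(y,\cdot))-u(y)h-(N-u(y))H_2(\beta).
\]
In particular $0\le g\le N$. By the chain rule,
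\begin{align}
I(X^n;Y^n)&=\sum_{i=1}^n\bigl[H(Y_i|Y_{i-1})-H(Y_i|Y_{i-1},X_i)\bigr]
\nonumber\\
&=\sum_{i=0}^{n-1}\nu T^ig,\label{eq:chain}
\end{align}
and each term $\nu T^ig$ is a continuous function of $(m,h)\in S$.

The state $o=(U,\dots,U)$ satisfies $T(y,o)\ge\delta$ for all $y$. Let
$\pi$ be the stationary distribution of $T$, and put $R=\pi g$. By
\eqref{eq:doeblin},
\[
|\nu T^ig-R|\le2N(1-\delta)^i.
\]
Thus $R$ is a uniform limit of continuous functions, and summing over
$i$ gives \eqref{eq:uniform}. Fixing $m$ fixes $T$ and $\pi$, and $R$ is
then affine in $h$ with slope $-\sum_y\pi(y)u(y)\le-N\delta<0$.
\end{proof}

\begin{theorem}\label{thm:main}
For the channel of Section~\ref{sec:model}, $C_{iid}$ is well defined
and is achieved by some input law. Every law that achieves it is
supported on at most $(N+4)/2$ points.
\end{theorem}

\begin{proof}
Since $S$ is compact, the continuous functions \eqref{eq:chain} and $R$
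attain their maxima. By \eqref{eq:uniform}, the limit in
Definition~\ref{def:cap} exists and equals $\max_SR$, and $P$ achieves
it exactly when $v(P)$ maximizes $R$. In particular, such a law exists.

Let $P$ be any such law, let $X$ have law $P$, and put $v^*=v(P)$. The
point $v^*$ is not interior to $S$, since otherwise we could lower its
last coordinate and increase $R$. Take $\lambda\ne0$ as in
\eqref{eq:support}, and define
\[
f(t)=\lambda\cdot(\gamma(t)-v^*).
\]
Then $f\ge0$ on $[a,b]$, while
$\mathbb{E}[f(\alpha(X))]=\lambda\cdot(v^*-v^*)=0$. Hence $\alpha(X)$ is
almost surely a zero of $f$.

Now $f=p+cH_2$, where $p$ is a polynomial of degree at most $N$ and $c$
is a constant, and these are not both zero because $\lambda\neq0$. By
Lemma~\ref{lem:zeros} in the Appendix, $f$ has at most $(N+4)/2$ zeros
in $[a,b]$. Since $\alpha$ is injective, $P$ is supported on at most
that many points.
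\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorems 1 and 3 of \cite{TF}, the
second of which assumes that the optimal input is discrete. A supporting
hyperplane exists whether or not $P$ is discrete, so no preliminary
reduction to finite support is required. Moreover,
Lemma~\ref{lem:zeros} allows any real $c$, including $c=0$, so there is
no constraint qualification to check.
\end{remark}

For one receptor the two points can be located. This is
\cite[Theorem 2]{TF}, whose chord argument we include for completeness;
see also \cite{ET}.

\begin{corollary}
If $N=1$, every law that achieves $C_{iid}$ has support $\{0,M\}$.
\end{corollary}

\begin{proof}
On $(a,b)$, the function $H_2$ lies strictly above its chord over
$[a,b]$. If $P$ gives positive mass to $(0,M)$, the law on $\{0,M\}$
with the same $m$ therefore has smaller $h$ and larger $R$. A point mass
has $R=0$, whereas a law with support $\{0,M\}$ has
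$R\ge\delta g(U)=\delta(H_2(m)-h)>0$.
\end{proof}

\section{Conclusion}
For the $N$-receptor Markov model of \cite{TF}, an optimal i.i.d.\ input
exists, and each one uses at most $(N+4)/2$ concentration levels. The
proof needs only two properties of the information rate: it is a
continuous function of $N$ moments and one mean entropy, and it is
strictly decreasing in that entropy.

\appendix
\begin{lemma}\label{lem:zeros}
Let $N\ge1$ and $0\le a<b\le1$. Let $f=p+cH_2$, where the real
polynomial $p$ has degree at most $N$, $c\in\mathbb{R}$, and $p$ and $c$
are not both zero. If $f\ge0$ on $[a,b]$, then $f$ has at most
$(N+4)/2$ zeros in $[a,b]$.
\end{lemma}

\begin{proof}
Suppose that $t_1<\dots<t_K$ are zeros in $[a,b]$, with $2K-4>N$. The
derivative $f'$ vanishes at the $K-2$ interior minima
$t_2,\dots,t_{K-1}$ and, by Rolle's theorem, in each of the $K-1$
intervals $(t_j,t_{j+1})$. By Rolle's theorem again, $f''$ has at least
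$2K-4>N$ zeros in $(a,b)$. But by \eqref{eq:H2},
\[
t(1-t)f''(t)=t(1-t)p''(t)-c/\ln2,
\]
and the right side is a polynomial of degree at most $N$. It is
therefore the zero polynomial. Evaluating it at $t=0$ gives $c=0$, and
then $p''=0$. So $f=p$ is affine with $K\ge3$ zeros, which forces $p=0$,
a contradiction.
\end{proof}

\end{document}
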